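# Does Direct Prediction Set Minimization Minimize Prediction Sets? Tight Approximation Ratios for Conformal Classifier Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal training adds a smoothed measure of prediction set size to the cross-entropy loss of a classifier. Existing learning bounds control the error in estimating this measure, but not the size of the resulting sets. This paper determines that size for Direct Prediction Set Minimization (DPSM; Shi et al., 2025), given unlimited data and an unrestricted model. We find that the formulation of DPSM and its algorithm behave very differently. With $K$ classes, miscoverage $\alpha$ and any fixed hyperparameters, solving the bilevel problem gives sets that are larger than optimal by a worst-case factor of $(1+o(1))\sqrt{K}/(4\sqrt{\alpha(1-\alpha)})$. The reason is that the problem favors minimizing the largest set over the average one. Optimizing through a mini-batch quantile is worse, with factor $\Theta(K)$. The DPSM algorithm omits the hypergradient, and this omission protects it. Its stationary points have a factor independent of $K$, and the worst-case factor of its equilibria over all hyperparameters is $\Theta(\log K)$. A closed-form correction of the score removes the remaining factor.

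## 1. Introduction

Classifiers that support high-stakes decisions need to report their uncertainty, for example as a short list of plausible labels. Conformal prediction (CP) turns any classifier into such a list, called a prediction set, which contains the true label with probability at least $1-\alpha$ (Vovk et al., 2005). This guarantee says nothing about the length of the list.

Conformal training tries to shorten it by penalizing a sigmoid approximation of the set size during training (Bellotti, 2021; Stutz et al., 2022). The penalty depends on a quantile of the scores. Stochastic approximation (SA) methods compute this quantile on each mini-batch. Shi et al. (2025) instead learn it in the lower level of a bilevel problem, and propose a first-order algorithm. Under regularity assumptions, they bound the error of their estimate of the penalty by $\tilde O(1/\sqrt n)$ with $n$ samples, compared with $\Omega(1/s)$ for SA with batch size $s$.

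Two gaps separate these learning bounds from small prediction sets. First, the smoothed size is not the size. Second, the DPSM algorithm does not solve the bilevel problem, because it treats the quantile as a constant when updating the classifier. Shi et al. make this choice for simplicity and leave a convergent bilevel solver open. This leads to our main question: *once estimation error is gone, how far are the sets of the bilevel problem, and those of the algorithm, from the smallest valid sets?*

This paper answers the question with matching upper and lower bounds (Table 1). Solving the bilevel problem can cost a factor polynomial in the number of classes $K$, and the algorithm's shortcut avoids this cost.

**Table 1.** Worst-case ratio of average set size to the optimum as $K\to\infty$. The level $\alpha$ is fixed, as are the hyperparameters unless stated otherwise.

| Trained classifier | Ratio |
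|---|---|
| Minimizer of the SA objective | $\Theta(K)$ |
| Solution of the bilevel problem | $(1+o(1))\frac14\sqrt{K/(\alpha(1-\alpha))}$ |
| Stationary point of the DPSM algorithm | $O(1)$ |
| Equilibrium of the algorithm, worst case over all hyperparameters | $\Theta(\log K)$ |
| Stationary point with corrected score | $1$ |

**Contributions.**

- We show that the bilevel problem drives the classifier to minimize its largest prediction set, and we find its approximation ratio with the sharp constant.
- We prove an $\Omega(K/\sqrt s)$ lower bound on the approximation ratio of the SA method.
- We give distribution-free size guarantees for the stationary points and equilibria of the DPSM algorithm, and a matching logarithmic lower bound.
- We give two corrections: a score that is optimal at every stationary point, and a change of scale that removes the polynomial loss of the bilevel problem.

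## 2. Related Work

**Conformal Prediction** has a known optimum. Thresholding the true class probabilities gives the smallest average size at a given coverage (Sadinle et al., 2019), and this is our benchmark. Kiyani et al. (2024), Le Bars and Humbert (2025) and Braun et al. (2026) prove optimality or excess-size results for other length and volume objectives. Lorieul et al. (2021) compare adaptive and top-$k$ sets at equal average size. Our Lemma B.1 compares them at equal coverage.

**Conformal Training** includes fixed-threshold training (Bellotti, 2021), ConfTr (Stutz et al., 2022), DPSM (Shi et al., 2025) and class-wise variants (Marani et al., 2026). Its theory has mainly concerned estimation of the loss or its gradient (Shi et al., 2025; Noorani et al., 2024). The closest work is Jia et al. (2025), who observe a large gap between smoothed and actual sizes and propose a rank-weighted loss. Their size bound has an additive term of order $K$, and they do not analyze minimizers of the smoothed objective. To our knowledge, no approximation ratio was known for these minimizers or for the DPSM algorithm. Our corrected score follows the idea of inverting the optimality condition of an improper loss, which Charoenphakdee et al. (2021) applied to the focal loss.

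**Bilevel Optimization** seeks a Stackelberg solution, whereas simultaneous updates without a hypergradient seek a Nash equilibrium (Fiez et al., 2020). The same distinction separates optimal from stable points in performative prediction (Perdomo et al., 2020). Our equilibrium bound is a price of anarchy in the sense of Koutsoupias and Papadimitriou (1999), with set size as the cost.

## 3. Background and Motivation

**Notations.** Let $(X,Y)\sim\mathcal P$, with $X$ in a standard Borel space $\mathcal X$ and $Y\in\{1,\dots,K\}$, $K\ge2$. Let $p(X)$ be the vector of true class probabilities. A classifier $f$ is any measurable map from $\mathcal X$ to the probability simplex. We abbreviate $f(X)_y$ and $p(X)_y$ to $f_y$ and $p_y$. The cross-entropy loss is $\mathcal L_{\rm cls}(f)=-\mathbb E\log f_Y$. We write $e_y$ for a coordinate vector and $\sigma$ for the sigmoid, which satisfies $\sigma'(z)=\frac14(1-\tanh^2(z/2))\le e^{-|z|}$.

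**Conformal Prediction.** A *rule* $\chi:\mathcal X\to[0,1]^K$ includes label $y$ with probability $\chi_y$. Its coverage is $\mathbb E\langle p,\chi\rangle$ and its size is $|\chi|=\mathbb E\sum_y\chi_y$. For $\alpha\in(0,1)$, let ${\rm OPT}={\rm OPT}(\alpha)$ be the smallest size with coverage at least $1-\alpha$.

Like Shi et al., we train with the HPS score $1-f_y$. A score quantile $q$ then corresponds to a probability threshold $t=1-q$. The minimizers of the population pinball loss correspond to the interval
$$\mathcal U(f)=\{t:\ \mathbb P(f_Y>t)\le1-\alpha\le\mathbb P(f_Y\ge t)\},\qquad t_f=\max\mathcal U(f).$$

A *$t$-threshold rule* of $f$ includes the labels with $f_y>t$ and excludes those with $f_y<t$. It is *calibrated* if its coverage is exactly $1-\alpha$. Let $\chi^f$ be the calibrated $t_f$-threshold rule that includes ties with a common probability, taken as large as possible. We define ${\rm Size}(f)=|\chi^f|$, and use the same definition for any map $\mathcal X\to\mathbb R^K$.

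For every $t\in\mathcal U(f)$, some calibrated $t$-threshold rule dominates $\chi^f$: if $t<t_f$, take $\mathbb 1[f_y>t]$. We also have
$$1-\alpha\le{\rm OPT}={\rm Size}(p)\le{\rm Size}(f)\le K,$$
where the equality is the Neyman–Pearson lemma (Sadinle et al., 2019). Cross-entropy training alone is therefore optimal in our setting. The *approximation ratio* ${\rm Size}(f)/{\rm OPT}$ measures the bias of a training method.

**Quantile-based Conformal Training.** For a weight $\lambda>0$ and a temperature $\tau>0$, define
$$\ell(f,t)=\mathbb E\sum_y\sigma\Big(\frac{f_y-t}{\tau}\Big),\qquad H(f,t)=\mathcal L_{\rm cls}(f)+\lambda\ell(f,t),\qquad\Lambda=\frac{\lambda}{4\tau}.$$
Since $\sum_yf_y=1$ and $0\le\sigma'\le1/4$,
$$\lambda K\sigma(-t/\tau)\ \le\ \lambda\ell(f,t)\ \le\ \lambda K\sigma(-t/\tau)+\Lambda.\tag{1}$$
For large $K$, the penalty is thus dominated by a term that depends only on the threshold. A method that optimizes through the threshold gains order $K$ by raising it, whatever happens to the sets.

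The SA method uses the $r$-th smallest value $\hat t_f$ among $s$ independent copies of $f_Y$, where $r=\lfloor\alpha(s+1)\rfloor\ge1$. This is the $\lceil(1-\alpha)(s+1)\rceil$-th smallest score. Its population objective is $\Phi_s(f)=\mathbb E\,H(f,\hat t_f)$.

**Theorem 3.1.** (Approximation ratio of the SA method) *Fix $\alpha,\lambda,\tau$. There is $c_0>0$ such that, for every $K$ and $s$, there is a distribution with two inputs on which every minimizer $f$ of $\Phi_s$ satisfies*
$${\rm Size}(f)\ge\frac{c_0K}{\sqrt s}\,{\rm OPT}.$$

**Remark 3.2.** No ratio exceeds $K/(1-\alpha)$, so the worst case is $\Theta(K)$ for each fixed batch size. The theorem concerns the SA objective of Shi et al. with the HPS score. The main experiments of Stutz et al. use log-probabilities, which we discuss in Section 4.3.

## 4. Approximation Ratios of DPSM

In this section, we first show that the exact quantile reduces the ratio only to order $\sqrt K$. Next, we show that the DPSM algorithm does much better. Finally, we give two corrections.

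### 4.1. The Bilevel Problem

The population version of the bilevel problem minimizes $H(f,t)$ subject to $t\in\mathcal U(f)$. Since $H$ decreases in $t$, this amounts to minimizing $\Phi(f)=H(f,t_f)$. We call $f$ a *bilevel solution* if $\Phi(f)\le\inf\Phi+1$, so our results cover exact and approximate minimizers.

Let $k_*$ be the smallest integer $k$ such that the $k$ most probable labels have coverage at least $1-\alpha$.

**Proposition 4.1.** (Threshold of a bilevel solution) *For every distribution, every bilevel solution satisfies*
$$\frac1{k_*}-\frac BK\le t_f\le\frac1{k_*},\qquad B=1+\frac{1+\Lambda+\log K}{4\Lambda\,\sigma'(1/(k_*\tau))}.$$

A set with threshold $t$ has at most $1/t$ labels. So if $K>Bk_*(k_*+1)$, every set has at most $k_*$ labels, which is the smallest cap compatible with coverage. The next theorem gives the cost of this cap in average size. Put
$$\rho_K=\frac14\sqrt{\frac K{\alpha(1-\alpha)}}.$$

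**Theorem 4.2.** (Approximation ratio of the bilevel problem) *Fix $\alpha$ and let $K\to\infty$.*

*(i) For fixed $\lambda,\tau$, uniformly over distributions and bilevel solutions,*
$${\rm Size}(f)\le(1+o(1))\rho_K\,{\rm OPT}.$$

*(ii) There are distributions with three inputs, depending only on $K$ and $\alpha$, on which ${\rm OPT}\le2(1-\alpha)+o(1)$ and every bilevel solution satisfies*
$${\rm Size}(f)\ge(1-o(1))\rho_K\,{\rm OPT}.$$
*For any fixed $\Lambda_0>0$, this holds uniformly over $\Lambda\ge\Lambda_0$ and $\tau\ge K^{-1/2}$.*

**Remark 4.3.** The leading constant does not depend on the hyperparameters. At 90% coverage, $\rho_K=\frac56\sqrt K$. In part (ii), one distribution defeats the whole stated range of hyperparameters. For smaller temperatures with $(\log K)/K\ll\tau\le K^{-1/2}$ and $\Lambda\ge\Lambda_0$, the construction still gives a ratio $\Omega(\tau K)$ (Appendix B.2).

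### 4.2. The DPSM Algorithm

Algorithm 1 of Shi et al. takes stochastic gradient steps of size $\eta$ on $H(\cdot,t)$ with $t$ frozen. It moves $t$ by pinball subgradient steps of size $\gamma$. The large term in (1) never enters the classifier update.

Let $\psi(u)=\lambda\sigma((u-t)/\tau)$. At an input with class probabilities $p$, the loss of a prediction $u$ is
$$J(u)=-\sum_yp_y\log u_y+\sum_y\psi(u_y).$$
Its gradient with respect to the logits of $f$ is $\tilde p-p$, where
$$\tilde p_y=f_y\Big(1+\psi'(f_y)-\sum_jf_j\psi'(f_j)\Big).\tag{2}$$
Let $\varepsilon(f,t)=\mathbb E\|\tilde p-p\|_1$ be the mean norm of this gradient.

**Definition 4.4.** (Stationary point and equilibrium) Let $t\in\mathcal U(f)$. The pair $(f,t)$ is a *stationary point* if $\varepsilon(f,t)=0$. It is an *equilibrium* if $f(X)$ almost surely minimizes $J$ over the simplex.

Every equilibrium is stationary. The first result also allows approximate stationarity.

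**Theorem 4.5.** (Set size near stationary points) *For any distribution, let $f$ and $t$ satisfy $\varepsilon=\varepsilon(f,t)<\alpha$.*

*(i) If $t\in\mathcal U(f)$, then*
$${\rm Size}(f)\le2(1+\Lambda)\,{\rm OPT}(\alpha-\varepsilon)+\frac{\sqrt{\Lambda/2}}{\tau}.$$

*(ii) If $\Lambda<1$, then, without any condition on $t$,*
$${\rm Size}(f)\le\frac{1+\Lambda}{1-\Lambda}\,{\rm OPT}(\alpha-\varepsilon).$$

These bounds do not depend on $K$, but they deteriorate for strong or sharp penalties. At equilibria, the dependence on $\lambda$ disappears and the dependence on $\tau$ becomes logarithmic.

**Theorem 4.6.** (Approximation ratio of equilibria)

*(i) There is an absolute constant $C$ such that, for all $\mathcal P,K,\alpha,\lambda,\tau$, every equilibrium satisfies*
$${\rm Size}(f)\le C\log\big(e+\min\{1/\tau,\ K/\alpha\}\big)\,{\rm OPT}+21.$$

*(ii) Fix $\alpha$. Let $\tau$ be sufficiently small, $\lambda=20\tau$ and $K\ge\log(1/\tau)/(40\tau)$. Some distribution with two inputs has an equilibrium with*
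$${\rm Size}(f)\ge\tfrac1{201}\log(1/\tau)\,{\rm OPT}.$$

*(iii) An equilibrium exists whenever the law of $X$ has no atoms.*

**Remark 4.7.** Taking $\tau=K^{-1/2}$ in (ii) shows that the worst-case ratio over all hyperparameters is $\Theta(\log K)$ for fixed $\alpha$. We have not optimized these constants. By Theorem 4.2, passing from equilibria to global solutions of the bilevel problem raises the worst case to at least order $\sqrt K$.

### 4.3. Two Corrections

**Correcting the Score.** The vector $\tilde p$ in (2) is computed from the classifier output and the learned threshold in $O(K)$ time, without labels. Calibrating the score $1-\tilde p_y$ on held-out data keeps the usual coverage guarantee.

**Proposition 4.8.** (Optimality of the corrected score) *If $\varepsilon=\varepsilon(f,t)<\alpha$, then ${\rm Size}(\tilde p)\le{\rm OPT}(\alpha-\varepsilon)$. In particular, ${\rm Size}(\tilde p)={\rm OPT}$ at every stationary point.*

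Neither this result nor Theorem 4.5(ii) requires the threshold to converge. They therefore apply to the stochastic iterates.

**Corollary 4.9.** (Guarantee for the iterates) *Let $\mathcal X$ be finite, with one free logit for each input and label. Run the DPSM algorithm from a fixed initialization for $T$ steps on fresh i.i.d. batches, with $\eta=T^{-1/2}$ and $\gamma=o(\eta)$. For a uniformly chosen iterate $(f,t)$, we have $\mathbb E\,{\rm Size}(\tilde p)\to{\rm OPT}$ as $T\to\infty$. If $\Lambda<1$, then also*
$$\limsup_{T\to\infty}\mathbb E\,{\rm Size}(f)\le\frac{1+\Lambda}{1-\Lambda}\,{\rm OPT}.$$

For example, fix $\tau$, set $\lambda=2\tau$, and take the distribution of Theorem 4.2(ii). The unmodified algorithm has limiting ratio at most 3, while every bilevel solution has ratio of order $\sqrt K$.

**Correcting the Bilevel Problem.** Let $\ell^{\log}(f,t)=\mathbb E\sum_y\sigma(\tau^{-1}\log(f_y/t))$. For $f$ with finite cross-entropy, define $\Phi^{\log}(f)=\mathcal L_{\rm cls}(f)+\lambda\ell^{\log}(f,t_f)$. Smoothing on this scale is due to Stutz et al. (2022). It leaves the prediction sets of each classifier unchanged, but removes the polynomial loss.

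**Proposition 4.10.** (Bilevel problem on the logarithmic scale) *If $\Phi^{\log}(f)\le\inf\Phi^{\log}+1$, then*
$${\rm Size}(f)\le2\,{\rm OPT}+4+\frac{4+2(1+\tau)\log K}{\lambda}.$$

## 5. Conclusion

This paper determined the approximation ratios of three forms of conformal training with the HPS score. Optimizing through a mini-batch quantile can cost a factor of order $K$, and optimizing through the exact quantile a factor of order $\sqrt K$. Freezing the quantile, as the DPSM algorithm does, costs at most a logarithmic factor at equilibrium.

The results concern population objectives and unrestricted models, and we report no experiments. They do not quantify the benefits of conformal training under misspecification or overfitting. We also do not prove that the algorithm converges to an equilibrium; Corollary 4.9 is our only statement about its trajectory.

## A. Proof for Section 3

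### A.1. Proof for Theorem 3.1

Let $Z\sim{\rm Beta}(r,s+1-r)$, and let $M\ge1$ be the maximum of its density. Stirling's formula gives $M\le C_\alpha\sqrt s$. The probability $\mathbb P(Z>\alpha)$ is positive for each $s$ and tends to $1/2$, so it is at least some $\beta=\beta(\alpha)>0$. Put
$$a=4\Lambda\sigma'(1/\tau)\le\Lambda,\qquad D=2+2\Lambda,\qquad\delta=\frac{a\beta}{8DM}\le\frac{\beta}{16M}.$$
We may assume $K\ge\max\{4DM/\beta,\ 8\Lambda/(a\beta)\}$. Otherwise $K=O(\sqrt s)$, and the claim follows from ${\rm Size}\ge{\rm OPT}$ by decreasing $c_0$.

Take an easy input $\mathsf e$ of probability $1-\alpha$, with $p(\mathsf e)=(1-\delta,\delta,0,\dots,0)$. Take a hard input $\mathsf h$ of probability $\alpha$, with $p(\mathsf h)$ uniform. Including the first two labels at $\mathsf e$ shows that ${\rm OPT}\le2$.

Minimizers of $\Phi_s$ exist by compactness and lower semicontinuity. Let $f$ be one, and write $u=f(\mathsf e)$ and $v=f(\mathsf h)$. We show that $f$ ranks the second easy label below every hard label.

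Consider moving mass $\xi$ from label $i$ to label $j$ at an input $x$. For all sufficiently small $\xi\ge0$, one fixed ordering of the $2K$ input–label pairs sorts their predicted probabilities increasingly. In this order, partition $(0,1)$ into intervals $I_{x',y}$ of lengths $\mathbb P(X=x',Y=y)$. We use the following lemma, proved in Section A.2.

**Lemma A.1.** (Transfer inequality) *If $f_i>0$ and $j\ne i$ at input $x$, then, with $0/0=0$,*
$$\frac{p_j}{f_j}+Ka\,\mathbb P(Z\in I_{x,j})\le\frac{p_i}{f_i}+\Lambda(1+KMp_i).$$

First apply the lemma at $\mathsf h$, with $v_i\ge1/K$ the largest entry. It gives $1/(Kv_j)\le1+\Lambda(1+M)\le DM$. Hence
$$\min_jv_j\ge\frac1{DKM}.\tag{3}$$

Next, $u_1\ge u_2$. Otherwise, swapping these entries strictly lowers the cross-entropy, preserves $\ell(f,t)$ for every $t$, and stochastically increases $\hat t_f$. If $u_1+u_2=1$, it follows that $u_1\ge1/2$. If instead $u_i>0$ for some $i\ge3$, the lemma gives $(1-\delta)/u_1\le\Lambda$. In both cases $u_1\ge1/D$.

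Finally, transfer mass from label 2 to label 1 at $\mathsf e$. At most $D$ hard labels rank above $(\mathsf e,1)$, and $I_{\mathsf e,1}$ has length at least $1-\alpha-\delta$. So this interval contains $(\alpha+\delta,\ 1-D/K)$, and
$$\mathbb P(Z\in I_{\mathsf e,1})\ge\beta-M(\delta+D/K)\ge\beta/2.$$
The lemma now yields
$$\frac{Ka\beta}2\le\frac\delta{u_2}+\Lambda+K\Lambda M\delta\le\frac\delta{u_2}+\frac{Ka\beta}4.$$
Thus $u_2\le1/(2DKM)$, which is below every $v_j$ by (3).

If $\chi^f$ includes $(\mathsf e,2)$ with positive probability, it includes all hard labels and has size at least $\alpha K$. Otherwise it needs coverage $(1-\alpha)\delta$ from $\mathsf h$, which costs size $(1-\alpha)\delta K$. Since $\delta=\Omega(1/\sqrt s)$, the theorem follows. ∎

### A.2. Proof for Lemma A.1

Let $f^\xi$ be the perturbed classifier. Its batch threshold has the law of the quantile function of $f^\xi_Y$ evaluated at $Z$. Therefore
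$$\Phi_s(f^\xi)=\mathcal L_{\rm cls}(f^\xi)+\lambda\sum_{x',y}\mathbb P(Z\in I_{x',y})\,\ell\big(f^\xi,f^\xi(x')_y\big).$$
For $t\in[0,1]$ we have $Ka\le-\lambda\partial_t\ell\le K\Lambda$. Let $\pi=\mathbb P(X=x)$. The right derivative at $\xi=0$ is nonnegative, so
$$0\le\pi\Big(\frac{p_i}{f_i}-\frac{p_j}{f_j}+\Lambda\Big)+K\Lambda\,\mathbb P(Z\in I_{x,i})-Ka\,\mathbb P(Z\in I_{x,j}).$$
Use $\mathbb P(Z\in I_{x,i})\le M\pi p_i$ and divide by $\pi\le1$. ∎

## B. Proofs for Results in Section 4.1

### B.1. Proof for Proposition 4.1

If $t_f>0$, the sets $\{y:f_y\ge t_f\}$ are valid and have at most $1/t_f$ labels. Hence $t_f\le1/k_*$.

For the lower bound, let $S(x)$ contain the $k_*$ most probable labels, and put
$$g=(1-1/K)\,{\rm Unif}(S)+p/K,\qquad t_0=(1-1/K)/k_*.$$
Then $t_g\ge t_0$ and $\mathcal L_{\rm cls}(g)\le\mathcal L_{\rm cls}(p)+\log K\le\mathcal L_{\rm cls}(f)+\log K$. Combining $\Phi(f)\le\Phi(g)+1$ with (1) gives
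$$\lambda K\big[\sigma(-t_f/\tau)-\sigma(-t_0/\tau)\big]\le1+\Lambda+\log K.$$
If $t_f<t_0$, the left side is at least $4\Lambda K\sigma'(1/(k_*\tau))(t_0-t_f)$. So in all cases $t_f\ge t_0-(B-1)/K\ge1/k_*-B/K$. ∎

### B.2. Proof for Theorem 4.2

We use the following lemma, proved in Section B.3.

**Lemma B.1.** (Largest versus average set size) *For every integer $1\le k<k_*$,*
$$\Big(1+\frac1k+\frac{4k}K\Big){\rm OPT}\ \ge\ 1-\alpha+\frac{4\alpha k^2}K\ \ge\ \frac k{\rho_K}.$$

**Part (i).** Since $\sigma'(1/(k_*\tau))\ge\sigma'(1/\tau)$, we have $B=O(\log K)$ uniformly over distributions. When $k_*\le K^{4/5}$, Proposition 4.1 therefore gives ${\rm Size}(f)\le1/t_f\le(1+o(1))k_*$. There are three cases.

- If $k_*\le K^{1/4}$, the ratio is $O(K^{1/4})$.
- If $K^{1/4}<k_*\le K^{4/5}$, Lemma B.1 with $k=k_*-1$ gives $k_*\le(1+o(1))\rho_K{\rm OPT}$.
- If $k_*>K^{4/5}$, the same lemma gives ${\rm OPT}=\Omega(K^{3/5})$, so the ratio is $O(K^{2/5})$.

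**Part (ii).** Put $k=\lceil\sqrt{K(1-\alpha)/(4\alpha)}\,\rceil$ and $\nu=K^{-1/4}$. For large $K$, the following defines a distribution.

| Input | Class probabilities | Probability of the input |
|---|---|---|
| 1 | $(1-\nu)e_1+\nu\,{\rm Unif}\{1,\dots,K\}$ | $\pi_1=(1-\alpha-2\alpha k/K)/(1-\nu)$ |
| 2 | ${\rm Unif}\{1,\dots,2k\}$ | $\pi_2=2\alpha k/K$ |
| 3 | ${\rm Unif}\{1,\dots,K\}$ | $\pi_3=\alpha-\nu\pi_1$ |

Including one label at input 1 and $2k$ labels at input 2 gives coverage at least $1-\alpha$. Hence
$${\rm OPT}\le\pi_1+4\alpha k^2/K=2(1-\alpha)+o(1).\tag{4}$$

A rule with expected size $n_i$ at input $i$ has coverage at most
$$1-\alpha+\frac{\nu\pi_1n_1+\alpha n_2+\pi_3n_3-2\alpha k}{K}.\tag{5}$$
The top-$k$ rule attains this bound, and the coefficients of $n_1,n_2,n_3$ in the numerator sum to $2\alpha$. Thus $k_*=k$.

Over the stated range of hyperparameters, $k\tau$ and $\Lambda$ are bounded below, so $B=O(\log K)$ uniformly. By Proposition 4.1, $k'=1/t_f$ satisfies $k\le k'\le k+O(\log K)$. The rule $\chi^f$ has $n_i\le k'$ and coverage $1-\alpha$, so (5) gives
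$$\nu\pi_1(k'-n_1)+\alpha(k'-n_2)+\pi_3(k'-n_3)\le2\alpha(k'-k).\tag{6}$$
The left side is at least $\nu(k'-{\rm Size}(f))$. Therefore ${\rm Size}(f)\ge k-O(K^{1/4}\log K)$. Dividing by (4) gives the ratio $(1-o(1))\rho_K$. ∎

For the last claim of Remark 4.3, use the same construction with $k=\lceil1/\tau\rceil$. Then $\sqrt K\le k=o(K/\log K)$ and $B=O(\log K)$, so $k'=(1+o(1))k$. Inequality (6) gives $\pi_3n_3\ge(\alpha-o(1))k$, while ${\rm OPT}\le1+4\alpha k^2/K\le5k^2/K$. The ratio is $\Omega(K/k)=\Omega(\tau K)$.

### B.3. Proof for Lemma B.1

Fix an input. Let $G(j)$ be the total probability of its $j$ most probable labels, interpolated linearly. Then $G$ is concave, $G(0)=0$ and $G(K)=1$. The optimal rule $\chi^p$ has some size $n$ at this input, and coverage $m=G(n)\le\min\{1,n\}$. We claim that
$$m+4k\big(m-G(k)\big)+\frac{4k^2}K(1-m)\le\Big(1+\frac1k+\frac{4k}K\Big)n.\tag{7}$$

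**Case 1: $n\le k$.** Concavity gives $G(k)-m\ge(1-m)(k-n)/K$. The left side of (7) is then at most $m+4kn/K\le n+4kn/K$.

**Case 2: $n>k$.** Concavity gives $G(k)\ge mk/n$, so $4k(m-G(k))\le4k(n-k)/n\le n$. The other two terms are at most $n/k$ and $4kn/K$.

Take expectations in (7), using $\mathbb En={\rm OPT}$ and $\mathbb Em=1-\alpha>\mathbb EG(k)$. This proves the first inequality. The second is the arithmetic–geometric mean inequality. ∎

## C. Proofs for Results in Section 4.2

Define
$$W(u)=\Lambda-\psi'(u)=\Lambda\tanh^2\Big(\frac{u-t}{2\tau}\Big)\le\Lambda\min\Big\{1,\frac{(u-t)^2}{4\tau^2}\Big\}.\tag{8}$$
Then (2) can be written in two ways:
$$\tilde p_y=f_y\big(\mu+\psi'(f_y)\big)=f_y\big(\kappa-W(f_y)\big),\tag{9}$$
where $\mu=1-\sum_jf_j\psi'(f_j)\le1$ and $\kappa=1+\sum_jf_jW(f_j)\in[1,1+\Lambda]$.

The upper bounds use an approximate form of the Neyman–Pearson argument.

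**Lemma C.1.** (Exchange inequality) *Let $\chi$ have coverage exactly $1-\alpha$, and let $w:\mathcal X\to[0,\infty)^K$ satisfy $\mathbb E\|w-p\|_1\le\varepsilon<\alpha$. Let $c>0$, $A\ge1$ and $b\ge0$. Suppose that, almost surely,*

- *$w_y\le c$ for every label with $\chi_y<1$;*
- *$w_y\ge c/A$ for all but at most $b$ labels with $\chi_y>0$.*

*Then $|\chi|\le A\,{\rm OPT}(\alpha-\varepsilon)+b$.*

*Proof.* Let $\chi^*$ have coverage at least $1-\alpha+\varepsilon$. Then $\mathbb E\langle w,\chi^*-\chi\rangle\ge0$, so
$$\frac cA\big(|(\chi-\chi^*)_+|-b\big)\le\mathbb E\langle w,(\chi-\chi^*)_+\rangle\le\mathbb E\langle w,(\chi^*-\chi)_+\rangle\le c\,|(\chi^*-\chi)_+|.$$
It follows that $|\chi|=|\min(\chi,\chi^*)|+|(\chi-\chi^*)_+|\le A|\chi^*|+b$. ∎

### C.1. Proof for Theorem 4.5

Take $w=\max(\tilde p,0)$, which satisfies $\mathbb E\|w-p\|_1\le\varepsilon$. We have
$$\mathbb P(f_Y=0)\le\mathbb P(\tilde p_Y\le0)\le\varepsilon<\alpha,\tag{10}$$
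so every element of $\mathcal U(f)$ is positive.

**Part (i).** Let $\chi$ be a calibrated $t$-threshold rule dominating $\chi^f$. By (9), $f_y\le t$ implies $w_y\le c:=(1+\Lambda)t$. If $f_y\ge t$ and $w_y<t/2$, then $W(f_y)>1/2$, and (8) gives $f_y>\tau\sqrt{2/\Lambda}$. There are at most $\sqrt{\Lambda/2}/\tau$ such labels. Apply Lemma C.1 with $A=2(1+\Lambda)$.

**Part (ii).** By (9), $(1-\Lambda)f_y\le w_y\le(1+\Lambda)f_y$. Apply Lemma C.1 to $\chi^f$ with $c=(1+\Lambda)t_f$, $A=(1+\Lambda)/(1-\Lambda)$ and $b=0$. ∎

### C.2. Proof for Theorem 4.6(i)

At an equilibrium, $f_Y>0$ almost surely, so $t>0$. If $t>1/20$, every set has fewer than 20 labels. We therefore assume $0<t\le1/20$, and put
$$\omega=\Lambda\min\{1,\tau^{-2}\},\qquad d=\max\{t,\tau/20\},\qquad L=\log\big(e+\min\{1/\tau,K/\alpha\}\big).$$
The next two lemmas hold for every $p$ and every minimizer $u$ of $J$. They are proved in Section C.3.

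**Lemma C.2.** (Excluded labels) *If $u_y\le t$, then $p_y\le t(1+\omega)$ and $p_y\log(p_y/(et))\le\lambda$.*

**Lemma C.3.** (Included labels) *There is an absolute constant $c_1>0$ such that:*

*(a) If $t\le u_y\le\min\{1,\tau\}/20$, then $p_y\ge t(1+\omega)/200$.*

*(b) If $\tau<1$, all but at most two labels with $u_y\ge d$ satisfy $p_y\ge c_1\lambda/\log(1/d)$.*

*(c) If $\lambda\le t$ and $u_y\ge t$, then $p_y\ge t/4$.*

Let $c$ be the essential supremum of $\max\{p_y:f_y\le t\}$, with $\max\emptyset=0$. Since $\mathbb P(f_Y\le t)\ge\alpha$, we have $\alpha/K\le c\le1$. Lemma C.2 gives
$$c\le t(1+\omega),\qquad c\log(c/(et))\le\lambda.\tag{11}$$
We show that, at almost every input, all but 21 labels with $f_y\ge t$ have $p_y\ge c/(CL)$.

At most 19 labels have $f_y>1/20$. Labels with $t\le f_y\le\min\{1,\tau\}/20$ have $p_y\ge c/200$, by (a) and (11). If any labels remain, then $\tau<1$ and they satisfy $f_y\ge d$.

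**Case 1: $c\le e^2t$ and $\lambda\le t$.** Part (c) gives $p_y\ge c/(4e^2)$.

**Case 2: $c>e^2t$ or $\lambda>t$.** Put $R=\max\{1,\log(c/(et))\}$. If $c>e^2t$, then (11) gives $\lambda\ge cR$. Otherwise $R=1$ and $\lambda>t\ge c/e^2$. In both cases $\lambda\ge cR/e^2$. Moreover, $\log(1/d)\le\log(20/\tau)$ and
$$\log(1/d)\le\log(1/t)\le R+\log(e/c)\le R\log(e^2K/\alpha).$$
Thus $\log(1/d)\le4RL$. By (b), all but two of the remaining labels have $p_y\ge c_1c/(4e^2L)$.

Apply Lemma C.1 to a calibrated $t$-threshold rule dominating $\chi^f$, with $w=p$, $\varepsilon=0$, $b=21$ and $A=\max\{200,4e^2/c_1\}L$. ∎

### C.3. Proofs for Lemmas C.2 and C.3

A minimizer $u$ of $J$ has $u_y>0$ whenever $p_y>0$. Multiplying one coordinate by $e^\xi$, renormalizing and differentiating at $\xi=0$ gives
$$p_y=u_y\big(\mu+\psi'(u_y)\big)=u_y\big(\kappa-W(u_y)\big),\tag{12}$$
with $\mu,\kappa$ computed from $u$. Swapping two coordinates preserves the penalty, so
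$$u_i>u_j\ \Longrightarrow\ p_i\ge p_j.\tag{13}$$

**Lemma C.2.** By (8), $W\le\omega$ on $[0,1]$. So $\kappa\le1+\omega$, and (12) gives the first bound.

For the second, assume $p_y>0$ and replace $u$ by $(1-p_y)u+p_ye_y$. Only one coordinate increases, so the penalty rises by at most $\lambda$. The cross-entropy changes by at most
$$-(1-p_y)\log(1-p_y)+p_y\log(t/p_y)\le-p_y\log(p_y/(et)).$$
The total change is nonnegative, which proves the bound. ∎

**Lemma C.3(a).** Let $V(z)=\int_0^zW$. On the simplex, the penalty equals a constant minus $\sum_jV(u_j)$. Replacing $u$ by $(u+e_1)/2$ raises the cross-entropy by at most $\log2$. Since $V$ is nonnegative and increasing, optimality gives
$$\sum_jV(u_j)\ge V(1/2)-\log2.$$
The function $W$ decreases and then increases, so $V(z)\le z(W(0)+W(z))$. Hence
$$\kappa\ge1-\log2+V(1/2)-W(0).$$

For $z\ge0$, monotonicity and concavity give $\tanh(z/\tau)\ge\min\{1,1/\tau\}\tanh z$. As $t\le1/20$,
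$$V(1/2)\ge\omega\int_0^{0.45}\tanh^2(z/2)\,dz=\omega\,(0.45-2\tanh0.225)\ge0.007\,\omega.$$
The hypothesis and (8) give $W(0),W(u_y)\le\omega/1600$. Therefore $\kappa-W(u_y)\ge(1+\omega)/200$, and (12) completes the proof.

**Lemma C.3(b).** Define
$$c_1=\frac18\min_{0\le\zeta\le1/20}\int_0^{1/20}\Big[\tanh^2\frac{\zeta+z}2-\tanh^2\frac{\zeta+z/2}2\Big]dz,$$
which is positive by compactness. Suppose three labels violate the claim, and number them so that $d\le u_1\le u_2\le u_3$. Replace these entries by $d/2$, $d/2$ and $u_1+u_2+u_3-d$. Since $u_1,u_2\le1/2$, the cross-entropy rises by at most $(p_1+p_2)\log(1/d)<2c_1\lambda$.

To bound the penalty, make the replacement in two steps. First lower $u_1,u_2$ to $d$ and give the freed mass to label 3. This does not raise the penalty, because $\psi$ is concave on $[t,\infty)$. Then lower both entries to $d/2$ and add $d$ to label 3. By concavity again, the penalty falls by at least
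$$2[\psi(d)-\psi(d/2)]-[\psi(2d)-\psi(d)]=\int_0^d\big[W(d+z)-W(d-z/2)\big]dz.$$
Put $\zeta=(d-t)/\tau\in[0,1/20]$. We have $d+z-t=\tau\zeta+z$ and $|d-z/2-t|\le\tau\zeta+z/2$, so the integrand is nonnegative. Restricting to $z\le\tau/20$ and rescaling shows that the integral is at least $8c_1\Lambda\tau=2c_1\lambda$. Thus $J$ strictly decreases, a contradiction.

**Lemma C.3(c).** Both $p$ and $u$ sum to one on the support of $u$, so some label $j$ has $p_j\ge u_j>0$.

- If $u_j\ge u_y$, then $\psi'(u_y)\ge\psi'(u_j)$. By (12), $p_y/u_y\ge p_j/u_j\ge1$, so $p_y\ge t$.
- If $t/2\le u_j<u_y$, then (13) gives $p_y\ge p_j\ge t/2$.
- If $u_j<t/2$, then $\psi'(u_j)\le(\lambda/\tau)e^{-t/(2\tau)}\le2\lambda/(et)\le2/e$. By (12), $\mu\ge1-2/e>1/4$, so $p_y\ge t/4$. ∎

### C.4. Proof for Theorem 4.6(ii)

Set $t=\tau$ and $\lambda=20\tau$. Then $\Lambda=5$, and $\psi'\ge20\sigma'(1)>3.9$ on $[0,\tau]$. All limits below are as $\tau\to0$.

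**The hard input.** Let $p$ be uniform on the first $N=\lfloor\log(1/\tau)/(40\tau)\rfloor$ labels, and let $u$ minimize $J$. Suppose $n$ entries of $u$ exceed $\tau$, with total mass $F$. Up to a constant,
$$J(u)={\rm KL}(p\|u)+\sum_y\big(\psi(u_y)-\psi(0)\big).$$
Comparing with $(p+e_1)/2$ gives $3.9(1-F)\le\log2+5/2+\lambda$. Thus $F\ge1/7$ for small $\tau$.

Since $n\le1/\tau<N$, some label $j\le N$ has $u_j\le\tau$. By (13), all $n$ labels above the threshold lie in the support of $p$. Move half of the largest entry $u_i$ to label $j$. The penalty rises by at most $\lambda$, and the cross-entropy changes by at most $-N^{-1}\log(u_i/(4\tau))$. Optimality gives $u_i\le4\tau e^{\lambda N}\le4\sqrt\tau$. Consequently,
$$n\ge\frac1{28\sqrt\tau},\qquad m:=\frac nN\le\frac1{\tau N}\to0.$$

**The easy input.** Let $p_1=1-\alpha/2$. Spread the remaining mass equally over $\lceil2\alpha/\tau\rceil$ labels, each of which has probability $\theta\in[\tau/5,\tau/4]$. Let $v$ minimize $J$. By (12), $v_1\ge p_1/6\ge1/12$, so $\psi'(v_1)\to0$. Hence $\mu=p_1/v_1-\psi'(v_1)\ge1/3$ for small $\tau$. It follows that $v_y\le3p_y<\tau$ for all $y\ne1$.

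**The equilibrium.** Give the hard input probability
$$\pi=\frac{\alpha/2}{1-\alpha/2-m}\ \longrightarrow\ \frac{\alpha}{2-\alpha}\in(0,1),$$
and let $f$ equal $u$ and $v$ at the two inputs. Then $\mathbb P(f_Y>t)=(1-\pi)(1-\alpha/2)+\pi m=1-\alpha$, so $(f,t)$ is an equilibrium. The rule $\chi^f$ includes every label above $t$, which gives ${\rm Size}(f)\ge\pi n$.

Since $\pi m\le(1-\pi)\alpha/2$ for small $\tau$, another rule can obtain the coverage $\pi m$ from the easy labels of probability $\theta$. Hence ${\rm OPT}\le1+\pi m/\theta$, and
$$\frac{\rm OPT}{{\rm Size}(f)}\le\frac1{\pi n}+\frac1{N\theta}\le\frac{200+o(1)}{\log(1/\tau)}.\qquad∎$$

### C.5. Proof for Theorem 4.6(iii)

This is the standard argument for nonatomic games (Schmeidler, 1973). For $t\in[0,1]$, let $\Gamma(p,t)$ be the set of values $\langle p,\chi\rangle$, where $u$ minimizes $J$ and $\mathbb 1[u_y>t]\le\chi_y\le\mathbb 1[u_y\ge t]$.

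The function $J$ is jointly lower semicontinuous in $(p,t,u)$. Its minimum is upper semicontinuous in $(p,t)$, being an infimum of continuous functions over strictly positive $u$. Hence the admissible tuples $(p,t,u,\chi)$ form a compact set, and $\Gamma$ has nonempty values and a closed graph.

We use two results of Aumann (1965). On an atomless probability space, the integral of a bounded Borel correspondence with nonempty closed values is nonempty, compact and convex. Integration of uniformly bounded correspondences also preserves upper semicontinuity in a parameter. Thus $I(t)=\mathbb E\,\Gamma(p(X),t)$ is a nonempty compact interval, with closed graph in $t$.

We have $1\in I(0)$ and $0\in I(1)$. The sets $\{t:\max I(t)\ge1-\alpha\}$ and $\{t:\min I(t)\le1-\alpha\}$ are closed, nonempty and cover $[0,1]$, so they intersect. At a common point, $1-\alpha\in I(t)$. A measurable selection gives a pointwise minimizer $f$ with a calibrated $t$-threshold rule. Therefore $t\in\mathcal U(f)$. ∎

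## D. Proofs for Results in Section 4.3

### D.1. Proof for Proposition 4.8

By (10), $t_{\tilde p}>0$. Apply Lemma C.1 to $\chi^{\tilde p}$ with $w=\max(\tilde p,0)$, $c=t_{\tilde p}$, $A=1$ and $b=0$. ∎

### D.2. Proof for Corollary 4.9

Regard $H\ge0$ as a function of the logits $z$ and the threshold $t$. Its gradient in $z$ is Lipschitz in $z$, uniformly in $t$, and its stochastic gradients are unbiased and bounded. It is also $K\Lambda$-Lipschitz in $t$, and each step moves $t$ by at most $\gamma$. So, for a constant $C'$ independent of $T$,
$$\mathbb EH(z_{i+1},t_{i+1})\le\mathbb EH(z_i,t_i)-\eta\,\mathbb E\|\nabla_zH(z_i,t_i)\|_2^2+C'\eta^2+K\Lambda\gamma.$$
Summing over $i$, the mean squared gradient at a uniform iterate is $O(1/(\eta T)+\eta+\gamma/\eta)=o(1)$. Since $\varepsilon(f,t)=\|\nabla_zH\|_1$, we get $\varepsilon\to0$ in probability.

The function ${\rm OPT}(\cdot)$ is convex, hence continuous on $(0,1)$, and all sizes lie between ${\rm OPT}$ and $K$. The claims now follow from Proposition 4.8 and Theorem 4.5(ii). ∎

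### D.3. Proof for Proposition 4.10

Let $n(x)$ be the size of $\chi^p$ at $x$, and let $S(x)$ contain the $\max\{1,\lceil n(x)\rceil\}$ most probable labels. These sets are valid and satisfy $\mathbb E|S|\le{\rm OPT}+1$. Put $\xi=K^{-1-\tau}/2$ and $g=(1-\xi)\,{\rm Unif}(S)+\xi p$.

Then $t_g\ge1/(2K)$. Since $\sigma(z)\le e^z$, each label outside $S$ contributes at most $(2K\xi)^{1/\tau}=1/K$ to the smoothed size. Hence
$$\ell^{\log}(g,t_g)\le{\rm OPT}+2,\qquad\mathcal L_{\rm cls}(g)\le\mathcal L_{\rm cls}(f)+\log(1/\xi).$$
Every label with $f_y\ge t_f$ contributes at least $1/2$ to $\ell^{\log}(f,t_f)$. Comparing $f$ with $g$ gives
$$\tfrac12\,{\rm Size}(f)\le\ell^{\log}(f,t_f)\le{\rm OPT}+2+\frac{1+\log2+(1+\tau)\log K}{\lambda}.\qquad∎$$
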